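# A Modified Newton–Raphson Flow Is Minimax Optimal among Deterministic Bounded-Speed Algorithms for Smooth Strongly Convex Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a deterministic continuous-time algorithm with unit-bounded control effort can minimize a smooth strongly convex cost of condition number $\kappa>1$. Relative to the initial distance to the minimizer, and in the limit of high dimension, the least worst-case time is exactly

$$C(\kappa)=\sqrt{\frac{\kappa+1}{2(\kappa-1)}\,\ln\kappa}\,.$$

A modified Newton–Raphson flow with no tuning parameters achieves this bound in every dimension. The lower bound allows derivatives of all orders and unlimited memory and computation. In high dimension, gradient flow and Newton–Raphson flow are both strictly slower for every $\kappa>1$. For agents that start at a common point, we give a distributed implementation that exchanges no Hessians. With a sufficiently large internal gain, it achieves the same bound after an arbitrarily short transient.

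## 1 Introduction

Let $N$ agents on a connected graph $\mathcal G$ hold smooth strongly convex costs $f^i:\mathbb R^d\to\mathbb R$. Each agent steers a decision state $x^i$ and evaluates its cost at that state. The common goal is to reach

$$x^\star=\arg\min_{x\in\mathbb R^d}f(x),\qquad f=\sum\nolimits_{i=1}^Nf^i. \tag{1}$$

Second-order solvers for (1) include Newton–Raphson (NR) consensus [2] and the Hessian inverse sum (HISO) algorithm of Moradian and Kia [1], which avoids exchanging Hessians. Their motivation is speed. However, any flow can be sped up by increasing its gain. For this reason, [1] argues that flows should be compared at the same maximum control effort, and makes such a comparison on an example. This leaves open which algorithm is fastest under that rule, and whether second-order information helps in the worst case.

Muehlebach and Jordan [3] prove continuous-time lower bounds for gradient-based dynamics by normalizing their linearization at the minimizer. Under an effort bound, time instead measures path length. Path lengths of particular flows are studied in [4–8]. For gradient flow, these works give the bound $O(\sqrt\kappa)$ on strongly convex costs [5] and the order $\sqrt{\ln\kappa}$ on quadratics [6]. Without strong convexity, regularization paths and Nesterov's flow can have infinite length [7, 8]. Movement costs are also central to convex body chasing [9], where entire sets are revealed to the algorithm. In discrete time, lower bounds for all algorithms go back to [10], and exact minimax results for smooth strongly convex costs appear in [11, 12]. Those bounds count oracle calls, which are free here.

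This paper answers both questions for deterministic algorithms in high dimension. We call the worst-case arrival time divided by $\|x_0-x^\star\|$ the *ratio* of an algorithm. For every $\kappa>1$ we prove the following.

- A modified NR flow has ratio at most $C(\kappa)$ in every dimension (Theorem 3.1).
- As $d\to\infty$, no deterministic algorithm does better (Theorem 4.1).
- The NR flow has ratio exactly $(\kappa+1)/(2\sqrt\kappa)$ for $d\ge2$ (Theorem 3.2). In high dimension, gradient flow is also strictly suboptimal, as is every algorithm with a scale-invariant acceleration bound (Theorem 4.2).
- The same limit holds on every connected graph when $\kappa$ bounds the condition number of the total cost. From a common start, a high-gain distributed algorithm achieves it up to an arbitrarily short transient (Theorem 5.1).

The optimal algorithm follows a classical curve, the Tikhonov regularization path, or fixed-point homotopy [14]. Related regularized Newton flows appear in [15]. Our contribution is its exact optimality. The lower bound uses the resisting-oracle principle of [10] and the interpolation conditions of [13]. Its new ingredient is an adversary that tracks two kinds of progress, one for each Hessian bound, and responds differently according to which is ahead.

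## 2 Preliminaries

Norms are Euclidean, and $H=\nabla^2f$. Fix $0<\mu<L$ and let $\kappa=L/\mu$.

**Assumption 2.1.** The cost belongs to the class $\mathcal F$ of $C^\infty$ functions on $\mathbb R^d$ with $\mu I\le H(x)\le LI$ for all $x$.

We write $\mathcal F^\circ$ for the functions in $\mathcal F$ that satisfy $(\mu+\nu)I\le H\le(L-\nu)I$ for some $\nu>0$. Translating the state and rescaling the cost do not affect our questions. Therefore, in this section and in the proofs of Sections 3 and 4, we take the initial point to be $x_0=0$ and assume $L-\mu=1$.

We encode the first-order data of $f$ at $x$ by the *triple* $J_f(x)=(a,b,h)$, where

$$a=\nabla f(x)-\mu x,\qquad b=Lx-\nabla f(x),\qquad h=f(x)-\tfrac\mu2\|x\|^2-\tfrac12\|a\|^2 .$$

Thus $x=a+b$ and $\nabla f(x)=\mu(\kappa a+b)$. Along an absolutely continuous curve, $\dot a=(H-\mu I)\dot x$ and $\dot b=(LI-H)\dot x$. Hence, almost everywhere,

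$$\langle\dot a,\dot b\rangle\ge0,\qquad \|\dot a\|^2+\|\dot b\|^2\le\|\dot x\|^2. \tag{2}$$

For two triples, define $D(J,J')=h-h'-\langle a',b-b'\rangle$. The next lemma restates the interpolation theorem of [13].

**Lemma 2.1** (Interpolation). If $f\in\mathcal F$, then $D(J_f(x),J_f(y))\ge0$ for all $x,y$. Conversely, suppose a bounded family of triples satisfies $D\ge0$ for every ordered pair. Then there is a $C^1$ function $f$, with $f-\frac\mu2\|x\|^2$ and $\frac L2\|x\|^2-f$ convex, such that $J_f(a+b)=(a,b,h)$ for every member of the family.

*Proof.* The first claim is the standard inequality

$$F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\tfrac12\|\nabla F(x)-\nabla F(y)\|^2$$

for the convex function $F=f-\frac\mu2\|x\|^2$, whose gradient is 1-Lipschitz.

For the converse, let $\Phi(y)$ be the supremum of $h+\langle a,y-b\rangle$ over the family. Then $\Phi(b)=h$ and $a\in\partial\Phi(b)$ for each member. The function $F(x)=\min_y\{\Phi(y)+\frac12\|x-y\|^2\}$ is convex with 1-Lipschitz gradient. At $x=a+b$ the minimum is attained at $y=b$, so $f=F+\frac\mu2\|x\|^2$ has the required triples. ∎

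We also use the shift

$$J\oplus(a_1,b_1)=\big(a+a_1,\ b+b_1,\ h+\langle a,b_1\rangle+\tfrac12\langle a_1,b_1\rangle\big).$$

Direct expansion shows that, for $J^+=J\oplus(a_1,b_1)$ and any triple $\hat J$,

$$\begin{aligned}D(\hat J,J^+)&=D(\hat J,J)-\langle a_1,\hat b-b\rangle+\tfrac12\langle a_1,b_1\rangle,\\ D(J^+,\hat J)&=D(J,\hat J)-\langle b_1,\hat a-a\rangle+\tfrac12\langle a_1,b_1\rangle.\end{aligned} \tag{3}$$

## 3 Problem Definition

We formalize equal control effort as $\|\dot x\|\le1$. An *algorithm* assigns to each $f\in\mathcal F$ a 1-Lipschitz curve $x_f:[0,\infty)\to\mathbb R^d$ with $x_f(0)=x_0$. It must be causal:

> If $\tilde f=f$ on a neighborhood of $x_f([0,t])$, then $x_{\tilde f}=x_f$ on $[0,t]$.

The algorithm may thus use $\mu$, $L$, and all derivatives at all visited points. It is deterministic, and it is not told $\|x_0-x^\star\|$. Let $T_f\in[0,\infty]$ be the first time at which $x_f=x^\star$. The *ratio* of the algorithm is

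$$\sup\big\{T_f/\|x_0-x^\star\|:\ f\in\mathcal F,\ x^\star\ne x_0\big\}.$$

We consider the modified NR (MNR) algorithm

$$\begin{gathered}z=\big((1-\theta)I+\theta H(x)\big)^{-1}\big(\nabla f(x)-x+x_0\big),\\ \dot x=-\frac z{\|z\|},\qquad \dot\theta=\frac1{\|z\|}.\end{gathered} \tag{4}$$

It starts from $(x_0,0)$ and stops when $\theta=1$. If $\nabla f(x_0)=0$, it does not move. It uses neither $\mu$ nor $L$.

**Theorem 3.1** (Convergence time of the MNR algorithm). Under Assumption 2.1, in every dimension, algorithm (4) reaches $x^\star$ in time at most $C(\kappa)\|x_0-x^\star\|$.

*Proof.* For each $\theta\in[0,1]$, strong convexity implies that

$$(1-\theta)x+\theta\nabla f(x)=0 \tag{5}$$

has a unique solution $X(\theta)$. This curve joins $0$ to $x^\star$, and the implicit function theorem gives $X'=-z$. Moreover, $z\ne0$ on it, since (5) and $\nabla f(x)=x$ would force $x=0=\nabla f(0)$. Hence (4) traces $X$ at unit speed, and it suffices to bound the length of $X$.

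Introduce $\tau\in[0,\ln\kappa]$ by $\theta/(1-\theta)=(e^\tau-1)/(L-\mu e^\tau)$. Equation (5) becomes $b=-e^\tau a$. Differentiating in $\tau$ gives $b=b'+e^\tau a'$, and hence $a=-a'-e^{-\tau}b'$. By (2),

$$\tfrac12\big(\|b\|^2-\|a\|^2\big)'=\|a'\|^2+\|b'\|^2+2\cosh\tau\,\langle a',b'\rangle\ge\|x'\|^2 .$$

The quantity $\|b\|^2-\|a\|^2$ starts at $0$ and ends at $(L^2-\mu^2)\|x^\star\|^2=\frac{\kappa+1}{\kappa-1}\|x^\star\|^2$. Therefore

$$\int_0^{\ln\kappa}\|x'\|^2\,d\tau\le\frac{\kappa+1}{2(\kappa-1)}\|x^\star\|^2. \tag{6}$$

The Cauchy–Schwarz inequality completes the proof. ∎

By (5), for $\theta>0$ the algorithm moves in the direction

$$-\Big(H(x)+\frac{\|\nabla f(x)\|}{\|x-x_0\|}I\Big)^{-1}\nabla f(x).$$

This is the gradient direction at the start and approaches the Newton direction at the end. The next result shows what is lost without the regularization.

**Theorem 3.2** (Ratio of the NR flow). For $d\ge2$, the flow $\dot x=-H^{-1}\nabla f$, run at unit speed, has ratio exactly $(\kappa+1)/(2\sqrt\kappa)$.

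*Proof.* The NR path is given by $\nabla f(x(s))=(1-s)g_0$, $s\in[0,1]$, where $g_0=\nabla f(x_0)$. Thus $Hx'=-g_0$. The first inequality in (2) yields the Kantorovich-type bound

$$(L+\mu)\langle x',-g_0\rangle\ge\|g_0\|^2+L\mu\|x'\|^2\ge2\sqrt{L\mu}\,\|g_0\|\,\|x'\|.$$

Integration proves the upper bound.

For the lower bound, let $s\in\{0,\frac12,1\}$ and $m_s=\min\{s,1-s\}$. With coordinate vectors $e_1,e_2$, define triples $J_s$ by

$$a_s=se_1+\kappa^{-1/2}m_se_2,\qquad b_s=se_1-\kappa^{1/2}m_se_2,\qquad h_s=\tfrac12(s^2-m_s^2).$$

Then $2D(J_s,J_r)=(s-r)^2-(m_s-m_r)^2\ge0$, so Lemma 2.1 provides an interpolant. Its gradient at $a_s+b_s$ is $\mu(\kappa+1)se_1$.

Mollify the interpolant, and translate so that the start is $2e_1$. By strong convexity, the NR path then passes arbitrarily close to $a_{1/2}+b_{1/2}$ and ends arbitrarily close to $0$. The polygon through these three points has length $\kappa^{1/2}+\kappa^{-1/2}$, and its endpoints are at distance $2$. ∎

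When the local costs coincide, the centralized HISO flow of [1] follows the NR path. Its ratio is therefore at least as large.

## 4 Optimality of the MNR Algorithm

The adversary works in stages. At each stage it changes the cost away from the points already visited. We first show when such a change is possible.

**Lemma 4.1** (Smooth modification). Let $f\in\mathcal F^\circ$, and let $K$ be compact. Let $J',J''$ satisfy $D(J',J'')\ge0$ and $D(J'',J')\ge0$. Suppose $D>0$, in both orders, between each of them and every $J_f(x)$ with $x\in K$. Then there is $\tilde f\in\mathcal F^\circ$, equal to $f$ near $K$, whose triples at $a'+b'$ and $a''+b''$ are arbitrarily close to $J'$ and $J''$.

*Proof.* Put $Q=\frac{\mu+L}4\|x\|^2$ and $f_s=Q+s(f-Q)$. For $s>1$ close to $1$, we have $f_s\in\mathcal F$. The strict inequalities also persist for $f_s$ on a compact neighborhood $U$ of $K$.

By Lemma 2.1, some function $F$ interpolates $J'$, $J''$ and the triples of $f_s$ on $U$. The function $Q+(F-Q)/s$ equals $f$ on $U$, and its curvature bounds lie strictly inside $[\mu,L]$. Its two prescribed triples tend to $J',J''$ as $s\downarrow1$.

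Mollify this function to obtain $\bar F$. Mollification preserves the curvature bounds and converges locally in $C^1$. In the interior of $U$ it converges to $f$ locally in $C^2$. Let $\zeta$ be a smooth cutoff supported in that interior and equal to $1$ near $K$. For sufficiently fine mollification, $\tilde f=\bar F+\zeta(f-\bar F)$ has all the required properties. ∎

A *state* of the adversary is $\Sigma=(J,p,n,\sigma)$, where $J=(a,b,h)$ is a triple, $p,n$ are orthonormal, and $\sigma\ge0$. We say that a triple $\hat J$ is *$\varepsilon$-behind* $\Sigma$ if

$$D(\hat J,J)\ge-\varepsilon,\quad D(J,\hat J)\ge-\varepsilon,\quad\langle\hat b-b,p\rangle\le\varepsilon,\quad\langle\hat a-a,n\rangle\le\varepsilon, \tag{7}$$

$$\langle\hat b-b,n\rangle\le\varepsilon,\qquad\langle\hat a-a,p\rangle\le\sigma+\varepsilon. \tag{8}$$

The next lemma enforces (7) on a whole ball. The two quantities in (8) then measure the progress of the algorithm.

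**Lemma 4.2** (Enforcing a state). For all $M,\varepsilon'>0$ there is $\varepsilon\in(0,\varepsilon']$, depending only on $M,\varepsilon',\kappa$, with the following property.

Let $f\in\mathcal F^\circ$ satisfy $f(0)=0$ and $\|\nabla f(0)\|=1$. Let $K\ni0$ be compact, and let $\|a\|,\|b\|,|h|\le M$. Suppose $J_f(x)$ is $\varepsilon$-behind $\Sigma$ for all $x\in K$. Then there is $\tilde f\in\mathcal F^\circ$, equal to $f$ near $K$, such that

- $J_{\tilde f}(x)$ satisfies (7) with tolerance $\varepsilon'$ whenever $\|x\|\le M$;
- $\|\nabla\tilde f(a+b)-\mu(\kappa a+b)\|\le\varepsilon'$.

*Proof.* Take $\eta\in(0,1)$ and $\varepsilon=\eta^3/10$. Define $J'=J\oplus(\eta n,\eta n)$ and $J''=J'\oplus(p/\eta,n/\eta)$. By (3), $D(J',J'')=D(J'',J')=0$, and

$$\begin{aligned}D(\hat J,J'')&=D(\hat J,J')-\langle p,\hat b-b\rangle/\eta,\\ D(J'',\hat J)&=D(J',\hat J)-\langle n,\hat a-a\rangle/\eta+1.\end{aligned} \tag{9}$$

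If $\hat J$ is $\varepsilon$-behind $\Sigma$, then (3) gives $D(\hat J,J'),D(J',\hat J)\ge\eta^2/2-2\varepsilon$. All four values of $D$ in (9) are then at least $\eta^2/2-3\varepsilon/\eta>0$, so Lemma 4.1 applies.

The triples $\hat J=J_{\tilde f}(x)$ with $\|x\|\le M$ are bounded in terms of $M$ and $\kappa$. Choose $\tilde f$ so that its two prescribed triples are within $\eta$ of $J',J''$. By Lemma 2.1, we may also take them close enough that all four values in (9) are at least $-\eta$ for these $\hat J$.

Now (3) gives the first two inequalities in (7) with tolerance $O(\eta)$. Since $D(\hat J,J')$ and $D(J',\hat J)$ are bounded, (9) gives the other two with tolerance $O(\eta)$. The gradient error at $a+b$ is also $O(\eta)$, because $a'+b'=a+b+2\eta n$. These constants depend only on $M$ and $\kappa$, so a small $\eta$ suffices. ∎

We next specify how the state evolves. For $\tau\ge0$, define

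$$\phi(\tau)=\frac{2\tau}{e^{2\tau}-1},\qquad\gamma=-\frac{\phi'}2,\qquad\cos^2\psi=\frac\gamma\phi,\qquad \psi\in\big(0,\tfrac\pi2\big).$$

These functions are smooth at $0$, with $\phi(0)=1$, $\gamma(0)=\frac12$ and $\psi(0)=\frac\pi4$.

The function $\phi=\tau\coth\tau-\tau$ is decreasing and convex, so $\gamma$ is positive and nonincreasing. Also,

$$\frac\gamma\phi=\frac{\int_0^1se^{2\tau s}ds}{\int_0^1e^{2\tau s}ds},$$

whose derivative is twice a variance. Hence $\psi$ is nonincreasing. Differentiating $\phi$ gives

$$\phi=\gamma+e^{-2\tau}(1-\gamma),\qquad\tau\sin^2\psi=\tfrac12(1-\phi). \tag{10}$$

A state is *regular*, with parameters $\tau\ge0$ and $S>0$, if

$$-a=\alpha p+An,\qquad\alpha=S\sqrt\gamma,\qquad A=e^{-\tau}S\sqrt{1-\gamma},$$

and $\omega:=b+e^\tau a$ is orthogonal to $p$ and $n$. By (10), the first condition is equivalent to $-a=S\sqrt\phi\,(\cos\psi\,p+\sin\psi\,n)$. The *potential* of a regular state is

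$$\Psi=S\tau+\sigma\sqrt{\gamma(\tau)}.$$

Fix a small $\delta>0$. An *update* takes a regular state, a number $\xi\ge\sigma$, and a unit vector $e$ orthogonal to $p,n,\omega$. It has three steps.

1. Set
$$y=e^\tau A(e^\delta-1),\qquad r=\min\{\xi,\alpha(1-e^{-\delta})\},$$
$$J^+=J\oplus(rp,yn),\qquad\sigma^+=\xi-r.$$
Call the update *full* if $r=\alpha(1-e^{-\delta})$, and *short* otherwise. A short update has $\sigma^+=0$.

2. Write $\bar u=-a^+/\|a^+\|=\cos\bar\psi\,p+\sin\bar\psi\,n$, and put $\bar w=\sin\bar\psi\,p-\cos\bar\psi\,n$. Define
$$e^{\tau^+}=\frac{\langle b^+,\bar u\rangle}{\|a^+\|},\qquad S^+=\frac{\|a^+\|}{\sqrt{\phi(\tau^+)}},\qquad\psi^+=\psi(\tau^+).$$

3. Let $\chi=\tan\psi^+/\tan\bar\psi$ for a full update, and $\chi=0$ for a short one. Put $w^+=\chi\bar w+\sqrt{1-\chi^2}\,e$ and
$$p^+=\cos\psi^+\,\bar u+\sin\psi^+\,w^+,\qquad n^+=\sin\psi^+\,\bar u-\cos\psi^+\,w^+.$$

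For the rest of this section, $O(\cdot)$ and the positive constants $c$ depend only on $\kappa$.

**Lemma 4.3** (Properties of the update). Let $\tau+\delta\le\ln\kappa$ and $c_0=\sin^2\psi(\ln\kappa)$. Then:

1. $\tau+c_0\delta\le\tau^+\le\tau+\delta$, $\ e^{-\delta}\|a\|\le\|a^+\|\le\|a\|$, and $0\le\chi\le e^{-\delta}$.
2. The new state is regular with parameters $\tau^+,S^+$, and $\|\omega^+\|^2\le\|\omega\|^2+O(S^2\delta^2)$.
3. Both $p^+$ and $n^+$ have nonnegative components along $p$ and $n$, and $\sigma^+\langle n^+,p\rangle=0$.
4. $\Psi^+-\Psi\le\sqrt\gamma\,(\xi-\sigma)+\sqrt{1-\gamma}\,y+O(S\delta^2)$.

*Proof.* We have $-a^+=(\alpha-r)p+An$ and $b^+=e^\tau\alpha p+e^{\tau+\delta}An+\omega$. Hence $\bar\psi\ge\psi$, the bounds on $\|a^+\|$ hold, and

$$e^{\tau^+-\tau}=\cos^2\bar\psi\,\frac\alpha{\alpha-r}+\sin^2\bar\psi\,e^\delta. \tag{11}$$

Since $1\le\alpha/(\alpha-r)\le e^\delta$, concavity of the logarithm gives the bounds on $\tau^+$. In a full update, $\tan\bar\psi=e^\delta\tan\psi$ and $\psi^+\le\psi$, so $\chi\le e^{-\delta}$. This proves (1).

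The vectors $p^+,n^+$ are orthonormal, and $\bar u=\cos\psi^+p^++\sin\psi^+n^+$. By the definition of $\tau^+$,

$$\omega^+=\omega+\langle b^+,\bar w\rangle\bar w,\qquad\langle b^+,\bar w\rangle=\langle e^\tau rp+yn,\bar w\rangle=O(S\delta).$$

In a full update this coefficient vanishes, because $b^+-\omega=-e^{\tau+\delta}a^+$. In a short update, $\bar w$ is orthogonal to $p^+$ and $n^+$. This proves (2).

In a short update, $p^+$ and $n^+$ project onto positive multiples of $\bar u$ in the plane of $p,n$, and $\sigma^+=0$. In a full update,

$$\langle n^+,p\rangle=0,\qquad\langle p^+,n\rangle=(1-\chi^2)\cos\psi^+\sin\bar\psi,$$

and the other two components are sums of nonnegative terms. This proves (3).

For (4), write $r=s\alpha\delta$ with $s\in[0,1]$. We use (11) and $(\ln\sqrt\phi)'=-\cos^2\psi$. Taylor expansion, uniformly on $[0,\ln\kappa]$, gives

$$\begin{aligned}\tau^+-\tau&=\delta\big(1-(1-s)\cos^2\psi\big)+O(\delta^2),\\ \ln(\|a^+\|/\|a\|)&=-s\delta\cos^2\psi+O(\delta^2),\\ \ln(S^+/S)&=\delta(1-s)\cos^2\psi\sin^2\psi+O(\delta^2).\end{aligned}$$

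By (10) and $\phi\le1$,

$$\begin{aligned}S^+\tau^+-S\tau&=S\delta\Big(1-(1-s)\gamma\,\frac{1+\phi}{2\phi}\Big)+O(S\delta^2)\\&\le S\delta(s\gamma+1-\gamma)+O(S\delta^2)\\&=\sqrt\gamma\,r+\sqrt{1-\gamma}\,y+O(S\delta^2).\end{aligned}$$

Finally, $\sigma^+\sqrt{\gamma(\tau^+)}\le(\xi-r)\sqrt{\gamma(\tau)}$. Adding these inequalities proves (4). ∎

We can now prove the main result. It also covers algorithms that only approach the minimizer.

**Theorem 4.1** (Exact minimax time). For every $\kappa>1$ and $\epsilon>0$ there are $d_0$ and $\varrho>0$ with the following property. For every $d\ge d_0$ and every deterministic algorithm, some $f\in\mathcal F$ with $x^\star\ne x_0$ satisfies

$$\|x_f(t)-x^\star\|\ge\varrho\|x_0-x^\star\|\quad\text{for all }t\le(C(\kappa)-\epsilon)\|x_0-x^\star\|.$$

Consequently, the infimum of the ratio over deterministic algorithms tends to $C(\kappa)$ as $d\to\infty$.

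*Proof.* **Initialization.** Choose orthonormal $p,n$, and set

$$f_0(x)=\tfrac{\mu+L}4\|x\|^2-\langle p+n,x\rangle/\sqrt2 .$$

The state $\Sigma_0=(J_{f_0}(0),p,n,0)$ is regular, with $\tau=0$, $S=1$, $\omega=0$ and $\Psi=0$. Every later cost agrees with $f_0$ near $0$, so its minimizer satisfies $\|x^\star\|\le1/\mu=\kappa-1$. Let $\bar T=(\kappa-1)(C(\kappa)+1)$.

By Lemma 4.3(1), at most $\bar k=\lceil\ln\kappa/(c_0\delta)\rceil$ updates occur while $\tau\le\ln\kappa$. Throughout these updates,

$$c\le S\le1/c,\qquad A\ge c,\qquad\|\omega\|=O(\sqrt\delta).$$

The value $h$ changes by $O(\delta)$ per update, so $J=O(1)$. Fix $M\ge\bar T$, depending only on $\kappa$, that bounds the components of $J$.

Choose tolerances backward. Set $\varepsilon'_{\bar k}=\delta^2$. Obtain $\varepsilon_k$ from $\varepsilon'_k$ by Lemma 4.2, and set $\varepsilon'_{k-1}=\varepsilon_k/3$. All tolerances are at most $\delta^2$ and are independent of $d$ and of the algorithm.

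**One stage.** At stage $k$ we have a cost $f_k\in\mathcal F^\circ$, a time $t_k\le\bar T$, and a regular state $\Sigma_k$ with $\tau\le\ln\kappa-\delta$. The induction hypothesis is that all triples along $x_{f_k}([0,t_k])$ are $\varepsilon_k$-behind $\Sigma_k$. It holds for $k=0$ with $t_0=0$.

Apply Lemma 4.2 with $K=x_{f_k}([0,t_k])$ to obtain $f_{k+1}$. By causality, the trajectory up to $t_k$ is unchanged. If $\tau>\ln\kappa-2\delta$, terminate with this cost.

Otherwise, let $\hat J(t)$ be the triple along $x_{f_{k+1}}$. Let $t_{k+1}$ be the first time at which $\langle\hat b(t)-b,n\rangle=y$. For small $\delta$ we have $y\ge c\delta>\varepsilon_k$, so $t_{k+1}>t_k$. For $t\le\min\{t_{k+1},\bar T\}$, inequality (7) gives

$$\frac{\langle\nabla f_{k+1}(x(t)),n\rangle}\mu=\langle\kappa\hat a+\hat b,n\rangle\le-(\kappa-e^{\tau+\delta})A+\kappa\delta^2\le-c\delta. \tag{12}$$

The trajectory therefore stays at distance at least $c\delta$ from the minimizer. If $t_{k+1}>\bar T$, the theorem holds for this cost, with time factor $C(\kappa)+1$.

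Suppose $t_{k+1}\le\bar T$, and put

$$\xi=\max\Big\{\sigma,\ \max_{t_k\le t\le t_{k+1}}\langle\hat a(t)-a,p\rangle\Big\}.$$

Choose a unit vector $e$ orthogonal to the initial $p,n$ and to all earlier vectors $e$. These vectors span a space containing the current $a,b,p,n,\omega$. Also choose $e$ orthogonal to $\hat a(t)$ and $\hat b(t)$ at the points of an $\varepsilon'_k$-net of $[0,t_{k+1}]$. This is possible once $d$ exceeds a number depending only on $\kappa$ and $\delta$. By (2),

$$|\langle\hat a(t),e\rangle|\le\varepsilon_k',\qquad|\langle\hat b(t),e\rangle|\le\varepsilon'_k\qquad(t\le t_{k+1}).$$

Perform the update with $\xi$ and $e$.

We check the induction hypothesis for $t\le t_{k+1}$. By (3) and (7), both values of $D$ between $\hat J(t)$ and $J^+$ are at least $-(1+r+y)\varepsilon'_k\ge-3\varepsilon'_k$. By the definitions of $t_{k+1}$ and $\xi$, the four linear inequalities in (7)–(8) hold for $(J^+,p,n,\sigma^+)$ with tolerance $\varepsilon'_k$. Expand $p^+$ and $n^+$ in the vectors $p,n,e$. Lemma 4.3(3) then shows that these inequalities hold for $(J^+,p^+,n^+,\sigma^+)$ with tolerance $3\varepsilon'_k=\varepsilon_{k+1}$.

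**Elapsed time.** During stage $k$, define

$$G(t)=\sqrt\gamma\,\langle\dot{\hat a},p\rangle_++\sqrt{1-\gamma}\,\langle\dot{\hat b},n\rangle_+ ,$$

where the subscript denotes the positive part. By (2), $G\le1$. By (8) at time $t_k$ and Lemma 4.3(4),

$$\int_{t_k}^{t_{k+1}}G\,dt\ge\sqrt\gamma\,(\xi-\sigma)+\sqrt{1-\gamma}\,y-2\varepsilon_k\ge\Psi^+-\Psi-O(\delta^2).$$

Let $t_{\rm end}$ be the time at termination, and let $S,\tau,a,b,\omega$ now refer to the final state. Summing over the $O(1/\delta)$ stages gives

$$t_{\rm end}\ge\int_0^{t_{\rm end}}G\,dt\ge S\ln\kappa-O(\delta). \tag{13}$$

**Location of the minimizer.** The final cost $f$ agrees with the earlier costs near the corresponding parts of the trajectory. By (12), the trajectory stays at distance at least $c\delta$ from $x^\star$ until $t_{\rm end}$. Lemma 4.2 gives

$$\|\nabla f(a+b)\|\le\mu\|(\kappa-e^\tau)a+\omega\|+\delta^2=O(\sqrt\delta).$$

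By strong convexity, and since $a+b=(1-e^\tau)a+\omega$,

$$\|x^\star\|\le S\sqrt{2\tau\,\frac{e^\tau-1}{e^\tau+1}}+O(\sqrt\delta)\le\frac{S\ln\kappa}{C(\kappa)}+O(\sqrt\delta). \tag{14}$$

Since $S\ge c$, (13) and (14) give $t_{\rm end}/\|x^\star\|\ge C(\kappa)-O(\sqrt\delta)$. Choose $\delta$ small and $\varrho=c\delta/(\kappa-1)$. The last assertion follows from Theorem 3.1. ∎

The velocity in (4) responds immediately to changes in the Hessian. The next theorem shows that an optimal algorithm cannot have a uniformly smooth velocity.

**Theorem 4.2** (Suboptimality under bounded acceleration). Let $\kappa>1$ and $\Lambda\ge0$. Consider deterministic algorithms whose velocity is locally Lipschitz on $[0,T_f)$ and satisfies $\|\ddot x\|\le\Lambda/\|x-x^\star\|$ almost everywhere there, for every $f\in\mathcal F$. There are $\epsilon_0>0$ and $d_0$, depending only on $\kappa$ and $\Lambda$, such that for $d\ge d_0$ each such algorithm has ratio at least $C(\kappa)+\epsilon_0$. This includes the gradient flow $\dot x=-\nabla f/\|\nabla f\|$, with $\Lambda=\kappa$.

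*Proof.* Use the preceding construction, choosing each $e$ also orthogonal to the velocities at the starts of the current and earlier stages. We may assume that no stage passes $\bar T$, since otherwise the ratio is at least $C(\kappa)+1$.

For each state, put

$$u=\cos\psi\,p+\sin\psi\,n,\qquad w=\sin\psi\,p-\cos\psi\,n,\qquad q=\sqrt\gamma\,p+\sqrt{1-\gamma}\,n.$$

We first claim that

$$1-G\ge c\|\dot x-q\|^2. \tag{15}$$

If both inner products in $G$ are nonnegative, then (2) gives

$$1-G\ge\tfrac12\big(\|\dot{\hat a}-\sqrt\gamma\,p\|^2+\|\dot{\hat b}-\sqrt{1-\gamma}\,n\|^2\big)\ge\tfrac14\|\dot x-q\|^2.$$

Otherwise $G\le\sqrt{1-\gamma}\le1-c$, while $\|\dot x-q\|\le2$. This proves (15).

Consider the stages with $\frac13\ln\kappa\le\tau\le\frac23\ln\kappa$. There are at least $c/\delta$ of them. In these stages, (12) gives $\|x-x^\star\|\ge c$, and

$$|\langle q,w\rangle|=(1-e^{-\tau})\sqrt{\gamma(1-\gamma)/\phi}\ge c.$$

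Fix a small $\Delta>0$, take $\delta\ll\Delta$, and let $m=\lceil\Delta/\delta\rceil$. These stages contain at least $c/\Delta$ disjoint blocks of $2m$ consecutive stages. Their total duration is at most $\bar T$, so some block lasts $O(\Delta)$.

Let $P$ be the orthogonal projection onto the span of the vectors $e$ introduced in that block. At its start, $Pu=Pw=P\dot x=0$. The acceleration bound gives $\|P\dot x\|=O(\Lambda\Delta)$ throughout the block.

In each update, $(\bar u,\bar w)$ is a rotation of $(u,w)$ by an angle at most $\delta$, and $u^+=\bar u$. Thus, within the block,

$$\|Pu\|\le3\Delta,\qquad\|P\bar w\|^2\ge\|Pw\|^2-7\delta\Delta.$$

Since $\chi\le e^{-\delta}$,

$$1-\|Pw^+\|^2=\chi^2\big(1-\|P\bar w\|^2\big)\le e^{-2\delta}\big(1-\|Pw\|^2+7\delta\Delta\big).$$

In the second half of the block, it follows that $\|Pw\|^2\ge1-e^{-2\Delta}-21\Delta^2\ge\Delta$. Therefore

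$$\|\dot x-q\|\ge\|Pq\|-\|P\dot x\|\ge c\sqrt\Delta-O((1+\Lambda)\Delta)\ge\tfrac c2\sqrt\Delta,$$

provided $\Delta$ is small in terms of $\kappa$ and $\Lambda$.

Each stage lasts at least $y-\varepsilon_k\ge c\delta$, so this half-block lasts at least $c\Delta$. By (15), inequality (13) improves to

$$t_{\rm end}\ge S\ln\kappa+c\Delta^2-O(\delta).$$

Combine this with (14) and take $\delta$ small. Finally, gradient flow satisfies $\|\ddot x\|\le L/\|\nabla f\|\le\kappa/\|x-x^\star\|$. ∎

**Remark 4.1** (Control energy). Consider deterministic causal algorithms with absolutely continuous trajectories and no speed bound that must reach $x^\star$ by a deadline $T$. As $d\to\infty$, the minimax value of $\int_0^T\|\dot x\|^2dt/\|x_0-x^\star\|^2$ tends to $C(\kappa)^2/T$. For the upper bound, follow (5) with $\tau=t\ln\kappa/T$ and use (6). For the lower bound, reparametrize by arc length and apply Theorem 4.1 and the Cauchy–Schwarz inequality.

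## 5 Distributed MNR Algorithm

We return to (1). Assume that each $f^i$ is $C^\infty$ and strongly convex with bounded Hessian $H^i$, and that the total cost belongs to $\mathcal F$. All agents start at $x_0$. The effort bound applies to each decision state $x^i$, but not to internal variables.

Let $\mathcal N_i$ be the neighbors of agent $i$ in the connected undirected graph $\mathcal G$. Fix a waiting time $t_w>0$ and a gain $k>0$. Agent $i$ runs

$$\begin{aligned}M^i&=(1-\theta^i)I+\theta^iH^i(x^i),\\ z^i&=(M^i)^{-1}\big(\nabla f^i(x^i)-x^i+x_0+v^i\big),\\ \dot v^i&=-k\sum\nolimits_{j\in\mathcal N_i}\operatorname{sgn}(z^i-z^j),\\ (\dot x^i,\dot\theta^i)&=(-z^i,1)/\|z^i\|\qquad(t\ge t_w).\end{aligned} \tag{16}$$

Initially $v^i=0$ and $\theta^i=0$. The pair $(x^i,\theta^i)$ is held fixed before $t_w$ and after $\theta^i$ reaches $1$. The sign is componentwise, and solutions are understood in the sense of Filippov [17]. We exclude the trivial case $x_0=x^\star$.

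As in [1], we use the sign-based consensus of [16] and only local Hessian inverses. Here the inverse sits inside the consensus loop, so the agents recover the exact centralized direction. Only $z^i\in\mathbb R^d$ is transmitted.

**Theorem 5.1** (Convergence and optimality over connected graphs). Under the assumptions of this section:

1. For every $t_w>0$ there is $k_0$, depending on the costs, the graph, $x_0$ and $t_w$, such that for $k\ge k_0$ every solution of (16) brings all agents to $x^\star$ by time $t_w+C(\kappa)\|x_0-x^\star\|$.
2. For every $\epsilon>0$ and all sufficiently large $d$, every deterministic network algorithm has an admissible instance on which some agent needs time at least $(C(\kappa)-\epsilon)\|x_0-x^\star\|$. This holds even with unlimited instantaneous communication, provided each agent moves at speed at most one and senses only its own cost along its own trajectory.

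*Proof.* For $N=1$, the claims follow from Theorems 3.1 and 4.1. Let $N\ge2$, and define $V(z)=\sum_{\{i,j\}}\|z^i-z^j\|_1$, where the sum is over edges. Then $\dot v=-k\xi$ for some $\xi\in\partial V(z)$. In particular, $\sum_iv^i\equiv0$. The chain rule for convex functions gives $\dot V=\langle\xi,\dot z\rangle$ almost everywhere.

Let $\Pi$ project onto the complement of the agreement space, and let $\lambda_2>0$ be the second-smallest Laplacian eigenvalue. Since $\xi=\Pi\xi$ and

$$\langle\xi,z\rangle=V(z)\ge\sqrt{\lambda_2}\,\|\Pi z\|,$$

we have $\|\xi\|\ge\sqrt{\lambda_2}$ whenever $V>0$.

Before $t_w$, we have $\dot z=\dot v$, so $\dot V\le-k\lambda_2$ while $V>0$. Thus $V=0$ at time $t_w$ if $k\ge V(z(0))/(\lambda_2t_w)$.

As long as $V=0$ after $t_w$, the pairs $(x^i,\theta^i)$ have equal derivatives and hence coincide. Summing the equations for $M^iz^i$ shows that they solve (4) for the cost $f/N$. The corresponding network states $(x^i,\theta^i,v^i)_{i=1}^N$ form a compact set $\Gamma$ that does not depend on $k$.

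Choose a compact neighborhood of $\Gamma$ on which every $z^i$ is nonzero and every $M^i$ is positive definite. There,

$$\dot z=\mathcal M^{-1}(-k\xi+\zeta),\qquad\mathcal M=\operatorname{diag}(M^1,\dots,M^N),$$

where $\|\zeta\|\le c_1$ and $c_2I\le\mathcal M^{-1}\le c_3I$ for positive constants independent of $k$. Hence

$$\dot V\le-kc_2\|\xi\|^2+c_1c_3\|\xi\|\le0$$

whenever $V>0$, provided $k\ge c_1c_3/(c_2\sqrt{\lambda_2})$. Thus $V$ remains zero, and the solution stays in $\Gamma$ until $\theta=1$. Theorem 3.1 proves the first claim.

For the second claim, fix $f^i=\frac\mu{2N}\|x\|^2$ for $i\ge2$. For any $f\in\mathcal F$, the cost $f^1=f-\sum_{i\ge2}f^i$ is admissible. The trajectory of agent 1, viewed as a function of $f$, is an algorithm in the sense of Section 3. Theorem 4.1 applies to it. ∎

## 6 Numerical Example

The table evaluates the closed-form ratios in Theorems 3.2 and 4.1. The MNR row is an upper bound in every dimension and is exact as $d\to\infty$. The NR row is exact for $d\ge2$.

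| $\kappa$ | $2$ | $10$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|---|---|
| MNR | 1.02 | 1.19 | 1.53 | 2.15 | 2.63 |
| NR | 1.06 | 1.74 | 5.05 | 50.0 | 500 |

At $\kappa=10^6$, the MNR algorithm never needs more than about $2.63$ times the time of an agent that already knows the minimizer. At the same effort, the NR flow can need about $500$ times that time.

## 7 Conclusion

We found the exact high-dimensional minimax time of deterministic bounded-speed optimization for every condition number. A regularized Newton flow attains it, while gradient flow and pure NR flow do not. For agents with a common start and a sufficiently large internal gain, the optimal trajectory can be generated without exchanging Hessians.

Our lower bound does not determine the exact value in a fixed dimension, for randomized algorithms, or when the initial distance is known. The exact value is also open when every local cost, rather than only their sum, must satisfy the same Hessian bounds.
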